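\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\um}{\underline{m}}
\newcommand{\oM}{\overline{M}}
\newcommand{\hr}{\hat{\rho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algrule}{\par\noindent\rule[0.5ex]{\columnwidth}{1pt}\par}

\begin{document}
\title{A FISTA-Type Algorithm with Memory that is Optimally Adaptable to Convex, Hidden Convex and Intermediate Situations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sim's VAR-FISTA finds a $\hr$-approximate stationary point of a composite problem in $\cO(\hr^{-2})$ iterations, and in $\cO(\hr^{-2/3})$ iterations if the problem is convex. These bounds and their later improvements measure nonconvexity by the worst lower curvature over the domain. We give an algorithm, MEM-FISTA, whose complexity depends on a smaller quantity, in which the lower curvature at a point is discounted by the size of the subgradient there. If the domain is bounded and the lower curvature at a point with subgradient $v$ is $\cO(\|v\|^\alpha)$, $0\le\alpha\le1$, the algorithm needs $\cO(\hr^{-(4-3\alpha)/2})$ resolvent evaluations. It is given no constant of the problem. We prove a matching lower bound for all randomized first order algorithms. The case $\alpha=1$ contains nonconvex problems that become convex after an unknown smooth change of variables. These are solved at the optimal convex rate $\cO(\hr^{-1/2})$.

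\vspace{10pt}
\noindent{\bf Keywords.} Composite optimization; Iteration complexity; Lower curvature; Hidden convexity.
\end{abstract}

\section{Introduction}

Accelerated methods such as FISTA \cite{BT} were designed to minimize $\phi=f+h$ with $f$ smooth and both terms convex. Extensions to nonconvex $f$ include \cite{GL,KMM,LM,LMS}. Sim \cite{Sim} proposed VAR-FISTA, which needs no curvature information and speeds up when $f$ happens to be convex; see also \cite{Sim2}. On a bounded domain, the main theorem of \cite{Sim} gives the complexity $\cO(\hr^{-2})$ in general and $\cO(\hr^{-2/3})$ for convex $f$. The best later bounds that we know of are $\cO(\sqrt{\oM\um}\,\Delta_0\hr^{-2})$ and $\cO(\hr^{-1/2})$ respectively. Here $\oM$ is the Lipschitz constant of $\nabla f$, $\um$ is the lower curvature of $f$, and $\Delta_0$ is the initial gap. Parameter-free methods with these rates are due to Kong \cite{Kong}, up to logarithmic factors, and to Lan, Ouyang and Zhang \cite{LOZ}. In all of these results the exponent is $2$ as soon as $\um>0$.

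\vspace{10pt}
\noindent This note makes three contributions. First, under the assumptions of \cite{Sim}, we replace $\um$ by a quantity $\um(\hr)\le\um$ that can tend to zero with $\hr$ on a fixed nonconvex problem. One algorithm then attains every exponent between $2$ and $1/2$, with no logarithmic factor (Theorem \ref{thm:main}). Second, the bound is optimal in all its parameters, apart from an additive logarithm (Theorem \ref{thm:lower}). Third, we obtain full acceleration under hidden convexity. For smooth problems that are convex in unknown coordinates, the best bounds that we know of for an $\varepsilon$-optimal value are of order $1/\varepsilon$, up to logarithms \cite{FHH,ZKBSW}. We obtain $\cO(1/\sqrt\varepsilon)$ when the change of variables has a Lipschitz Jacobian. Those papers do not make this last assumption.

\vspace{10pt}
\noindent Several tools are borrowed. Lower curvature bounds that grow with the subgradient appear in variational analysis \cite{DMT,Pol}. The relative error step follows Monteiro and Svaiter \cite{MS}, and the accumulation of regularizers is from \cite{AZ,LOZ}. Our energy estimate is of the ``improve or localize'' type \cite{JNJ}, and positive definite memory kernels are a classical source of dissipation in Volterra equations \cite{NS}. The hard instance is a modification of the block chain of Li and Pan \cite{LP}. The main new ingredient is Lemma \ref{lem:key}. It combines a momentum term that controls sums of subgradients on every time scale with a Br{\o}ndsted--Rockafellar argument \cite{BR} on each scale.

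\section{A Composite Optimization Problem}

Our problem is
\begin{equation}\label{P}
\phi^*:=\inf_{u\in\R^n}\ \phi(u),\qquad \phi:=f+h .
\end{equation}
The function $h$ is proper, lower semi-continuous and convex. The function $f$ is differentiable on a closed convex set $\Omega\supseteq\dom h$, and $\nabla f$ is $\oM$-Lipschitz there. We put $\phi=+\infty$ outside $\dom h$ and assume $\phi^*>-\infty$. Write
\[
\ell_f(u;y):=f(y)+\ip{\nabla f(y)}{u-y},\qquad \partial\phi(y):=\nabla f(y)+\partial h(y).
\]
As in \cite{Sim}, a \emph{$\hr$-approximate solution} is a pair $(\hat y,\hat v)$ with $\hat v\in\partial\phi(\hat y)$ and $\|\hat v\|\le\hr$. Given $y_0\in\dom h$, let $\Delta_0:=\phi(y_0)-\phi^*$, and let $D_0$ be the diameter of $\{u:\phi(u)\le\phi(y_0)\}$. It is at most the diameter of $\dom h$, which is assumed finite in \cite{Sim}. We allow $D_0=\infty$.

\vspace{10pt}
\noindent The lower curvature $\um\in[0,\oM]$ is the least $m\ge0$ with $f(u)\ge\ell_f(u;y)-\frac m2\|u-y\|^2$ on $\Omega$. For $\rho>0$, we define $\um(\rho)$ as the least $m\ge0$ such that
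\begin{equation}\label{curv}
\phi(u)\ge\phi(y)+\ip{v}{u-y}-\frac m2\max\Big\{1,\frac{\|v\|}{\rho}\Big\}\|u-y\|^2
\quad\forall\, u,y\in\dom h,\ v\in\partial\phi(y).
\end{equation}
This imposes no assumption, since the definitions and the convexity of $h$ give
\begin{equation}\label{scale}
\um(\rho)\le\um,\qquad \um(\theta\rho)\le\theta\,\um(\rho)\quad(\theta\ge1).
\end{equation}
Suppose that, for some $K\ge0$ and $\alpha\in[0,1]$,
\begin{equation}\label{power}
\phi(u)\ge\phi(y)+\ip{v}{u-y}-\frac{K\|v\|^\alpha}{2}\|u-y\|^2
\quad\forall\, u,y\in\dom h,\ v\in\partial\phi(y).
\end{equation}
Then $\um(\rho)\le K\rho^\alpha$. Every problem satisfies \eqref{power} with $\alpha=0$ and $K=\um$. The next result, proved in the appendix, shows that hidden convexity gives $\alpha=1$.

\begin{proposition}\label{prop:hidden}
Let $\phi=H\circ G$ on $\dom h$, where $G$ has an $L_G$-Lipschitz Jacobian, the set $G(\dom h)$ is convex, and $H$ is convex on it. Suppose there is $\mu>0$ such that, for all $x\in\dom h$ and $z\in G(\dom h)$, some $x'\in\dom h$ satisfies $G(x')=z$ and $\mu\|x'-x\|\le\|z-G(x)\|$. Then \eqref{power} holds with $\alpha=1$ and $K=L_G/\mu$.
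\end{proposition}

\noindent The last hypothesis holds whenever $G$ has a Lipschitz inverse. An example is a posynomial on a compact box in the open positive orthant, with $G$ the coordinatewise logarithm.

Intermediate exponents arise from error bounds. Let $h=0$ and let $\nabla^2f$ be $L_2$-Lipschitz. Comparing the Taylor remainder at $y$ with the nonnegative remainder at a minimizer $y^*$ gives $f(u)-\ell_f(u;y)\ge-\frac{L_2}2\|y-y^*\|\|u-y\|^2$. So a bound $\mathrm{dist}(y,\mathrm{argmin}\,f)\le\kappa\|\nabla f(y)\|^\alpha$ implies \eqref{power} with $K=\kappa L_2$.

\section{A FISTA-Type Algorithm with Memory on Problem (\ref{P})}

For a power of two $N$, let $\cK:=\{1,2,4,\ldots,N\}$ and define
\begin{equation}\label{kernel}
\omega_k:=\frac{k^{1/4}}{\sum_{k'\in\cK}(k')^{1/4}}\quad(k\in\cK),\qquad
c_j:=\sum_{k\in\cK}\omega_k\max\Big\{1-\frac jk,\,0\Big\}\quad(j\ge0).
\end{equation}
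Then $c_0=\sum_k\omega_k=1$ and $\omega_k\ge(k/N)^{1/4}/7$. The algorithm and its three subroutines share one stepsize $\lambda$.

\algrule
\centerline{\bf MEM-FISTA}
\algrule
\noindent{\bf Initialization}: Take $y_0\in\dom h$, $\hr>0$, $\lambda_0>0$ and an integer $J\ge4$. Set $\lambda=\lambda_0$ and $\rho=\infty$. Compute $(x,v)=\mathrm{STEP}(0,y_0,y_0)$, halving $\lambda$ and repeating until the call is accepted.

\vspace{5pt}
\noindent{\bf Iteration}:
\begin{itemize}
\item[1.] If $\|v\|\le\hr$, output $(\hat y,\hat v)=(x,v)$ and stop. Otherwise, if $\|v\|\le\rho$, begin a new \emph{stage}: set $N=1$ and let $\rho$ be the largest of $\hr,2\hr,4\hr,\ldots$ that is less than $\|v\|$.
\item[2.] Compute $(y,v)=\mathrm{CYCLE}(x,N)$. As soon as a call of STEP is rejected, abandon the cycle, halve $\lambda$, set $N=1$ and repeat step 2.
\item[3.] If $\phi(x)-\phi(y)>\lambda N^2\rho^2/J$, double $N$; otherwise set $N=1$. Set $x=y$ and go to step 1.
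\end{itemize}
\algrule

\noindent In the subroutines, $q$ is a quadratic function whose Hessian is a nonnegative multiple of the identity.

\algrule
\noindent$(z^+,g)=\mathbf{STEP}(q,z,\tilde z)$: With $\bar z$ the projection of $\tilde z$ onto $\Omega$, compute
\begin{align*}
z^+&=\mathop{\rm argmin}_u\Big\{\ell_f(u;\bar z)+h(u)+q(u)+\frac1{2\lambda}\|u-\tilde z\|^2\Big\},\\
g&=(\tilde z-z^+)/\lambda+\nabla f(z^+)-\nabla f(\bar z).
\end{align*}
The call is \emph{accepted} if both of the following hold, and \emph{rejected} otherwise:
\begin{equation}\label{tests}
\|\nabla f(z^+)-\nabla f(\bar z)\|\le\frac{\|g\|}4,\qquad
\ell_f(z;z^+)-f(z)\le\frac{\|z-z^+\|^2}{10\lambda}.
\end{equation}

\noindent$\mathbf{RUN}(q,z_0,N)$: For $i=1,\ldots,N$, with the coefficients \eqref{kernel}, compute
\[
\tilde z_i=z_{i-1}-\lambda\sum_{j=1}^{i-1}c_{i-j}\,g_j,\qquad (z_i,g_i)=\mathrm{STEP}(q,z_{i-1},\tilde z_i).
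\]
Return a point of $\{z_0,\ldots,z_N\}$ with the least value of $\phi+q$.

\vspace{8pt}
\noindent$(y,v)=\mathbf{CYCLE}(x,N)$: Set $x_0=x$, $q_{-1}=0$ and $\nu=\log_2N$. For $i=0,\ldots,\nu$, set
\[
N_i=2^{-i}N,\qquad \Lambda_i=\lambda N_i^2,\qquad q_i=q_{i-1}+\frac{1}{2\Lambda_i}\|\cdot-x_i\|^2,
\]
and obtain $x_{i+1}$ from $x_i$ by applying the map $z\mapsto\mathrm{RUN}(q_i,z,N_i)$ $J$ times. Finally, compute $(y,g)=\mathrm{STEP}(q_\nu,x_{\nu+1},x_{\nu+1})$ and $v=g-\nabla q_\nu(y)$.
\algrule

\noindent We measure complexity by the number of calls of STEP, including rejected ones. A call uses one resolvent of $h$, one projection onto $\Omega$, two gradients and $\cO(1)$ function values. A cycle makes at most $2JN$ calls. Like VAR-FISTA, the algorithm stores past vectors, here the subgradients of the current run.

\vspace{10pt}
\noindent The analysis requires $J\ge J_*$, where $J_*$ is the absolute constant of Lemma \ref{lem:cycle}. It does not depend on the problem. Even this input can be removed, at the price of an absolute factor, by interleaving copies of the algorithm for $J=4,5,\ldots$ and giving copy $J$ a share $2^{3-J}$ of the calls.

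\section{Iteration Complexity Results for MEM-FISTA}

Throughout, $C$ denotes an absolute constant that may change from line to line, and
\[
L:=\max\{1/\lambda_0,\ 10\oM\}.
\]
We write $\psi=\phi+q$ and $\partial\psi=\partial\phi+\nabla q$, and $\psi_i=\phi+q_i$ within a cycle. A run or a cycle is \emph{completed} if all its calls of STEP are accepted. We begin with some elementary properties.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(a)] We always have $1/\lambda\le L$, and at most $\log_2(\lambda_0L)$ calls are rejected.
\item[(b)] An accepted call gives $g\in\partial\psi(z^+)$ and $z^+=\tilde z-\lambda g+\delta$ with $\|\delta\|\le\lambda\|g\|/4$. Moreover,
\begin{equation}\label{onestep}
\psi(z)-\psi(z^+)\ge\ip{g}{z-z^+}-\frac{\|z-z^+\|^2}{10\lambda}.
\end{equation}
If $\tilde z=z$, then $\psi(z)-\psi(z^+)\ge\lambda\|g\|^2/2$.
\item[(c)] A completed cycle gives $v\in\partial\phi(y)$ and
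\begin{equation}\label{chain}
\phi(x)=\psi_0(x_0)\ge\psi_0(x_1)=\psi_1(x_1)\ge\cdots\ge\psi_\nu(x_{\nu+1})\ge\psi_\nu(y)\ge\phi(y).
\end{equation}
If $N=1$, then $\phi(x)-\phi(y)\ge\lambda\|v\|^2/4$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\delta=\lambda(\nabla f(z^+)-\nabla f(\bar z))$, so that $z^+=\tilde z-\lambda g+\delta$.

(a) Suppose $\lambda\oM\le1/5$. As $z^+\in\Omega$, we have $\|\delta\|\le\|z^+-\tilde z\|/5\le(\lambda\|g\|+\|\delta\|)/5$, which is the first test in \eqref{tests}. The second holds because $\um\le\oM$. Hence $\lambda$ is halved only when $\lambda\oM>1/5$.

(b) The inclusion is the optimality condition for $z^+$. The bound on $\delta$ is the first test. The second test and the convexity of $h+q$ give \eqref{onestep}. If $\tilde z=z$, the right-hand side of \eqref{onestep} is at least $(\frac34-\frac{25}{160})\lambda\|g\|^2$.

(c) The inclusion follows from (b). Neither a run nor the last step increases the current function $\psi_i$, which gives \eqref{chain}. For $N=1$,
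\[
\phi(x)-\phi(y)=\psi_0(x)-\psi_0(y)+q_0(y)\ge\frac\lambda2\big(\|g\|^2+\|\nabla q_0(y)\|^2\big)\ge\frac\lambda4\|v\|^2. \qedhere
\]
\end{proof}

\noindent The next three lemmas concern a run that makes little progress. Fix $\eta\in(0,1/36]$; the constants $C$ will not depend on it. Consider a completed call $\mathrm{RUN}(q,z_0,N)$, put $\Lambda=\lambda N^2$, and suppose that $\rho,E>0$ satisfy
\begin{equation}\label{stall}
\begin{gathered}
\Lambda^{-1}\mathrm{Id}\preceq\nabla^2q\preceq2\Lambda^{-1}\mathrm{Id},\qquad \|\nabla q(z_0)\|\le\rho,\qquad \Lambda\,\um(\rho)\le\eta,\\
\psi(z_0)-\min_{0\le i\le N}\psi(z_i)\le E\le\Lambda\rho^2 .
\end{gathered}
\end{equation}
We measure values in units of $E$ and lengths in units of $\sqrt{\Lambda E}$. In these units $E=\Lambda=1$, $\lambda=N^{-2}$ and $\rho\ge1$. If $w\in\partial\psi(p)$, then $v=w-\nabla q(p)$ lies in $\partial\phi(p)$, and $\|v\|/\rho\le1+\|w\|+2\|p-z_0\|$. So \eqref{curv} gives, for every $u$,
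\begin{equation}\label{norm}
\psi(u)\ge\psi(p)+\ip{w}{u-p}+\Big[\frac12-\eta\big(1+\|w\|+\|p-z_0\|\big)\Big]\|u-p\|^2 .
\end{equation}
Set $g_i=0$ for $i\notin\{1,\ldots,N\}$, and define
\[
S(j,l):=g_{j+1}+\cdots+g_{j+l},\qquad \Sigma_l:=\Big(\sum_{j\in\Z}\|S(j,l)\|^2\Big)^{1/2}.
\]
By \eqref{kernel} and Lemma \ref{lem:basic}(b), for $1\le i\le N$,
\begin{equation}\label{vel}
d_i:=z_i-z_{i-1}=-\lambda W_i+\delta_i,\qquad
W_i:=\sum_{j\le i}c_{i-j}g_j=\sum_{k\in\cK}\frac{\omega_k}{k}\sum_{o=1}^kS(i-o,o),
\end{equation}
where $\|\delta_i\|\le\lambda\|g_i\|/4$. Whenever $k\in\cK$ is given, we write $\tau=k/N$.

\begin{lemma}\label{lem:energy}
Under \eqref{stall}, in the above units, $\|d_i\|\le3/N$ for all $i$ and $\sum_i\|g_i\|^2\le16N^2$. Moreover, $\Sigma_l\le CN^{3/2}\tau^{3/8}$ whenever $1\le l\le k\in\cK$.
\end{lemma}
\begin{proof}
Exactly $\max\{k-|i-i'|,0\}$ intervals of $k$ consecutive integers contain both $i$ and $i'$. Hence, for $1\le t\le N$,
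\begin{equation}\label{gram}
Q_t:=\sum_{i,i'\le t}c_{|i-i'|}\ip{g_i}{g_{i'}}
=\sum_{k\in\cK}\frac{\omega_k}{k}\sum_{j\in\Z}\Big\|\sum_{j<i\le\min\{j+k,t\}}g_i\Big\|^2 .
\end{equation}
The terms with $j=t-1,\ldots,t-k$ contain the sums that form $W_t$ in \eqref{vel}. By Jensen's inequality, $\|W_t\|^2\le Q_t$. Let
\[
\mathcal E_t:=\frac\lambda2Q_t+\frac\lambda4\sum_{i\le t}\|g_i\|^2 .
\]
Since $2\sum_{i\le t}\ip{g_i}{W_i}=Q_t+\sum_{i\le t}\|g_i\|^2$, relation \eqref{vel} and the Cauchy--Schwarz inequality give
\[
-\sum_{i\le t}\ip{g_i}{d_i}\ge\mathcal E_t,\qquad
\|d_t\|^2\le\lambda^2\Big(\|W_t\|+\frac{\|g_t\|}4\Big)^2\le\frac94\lambda\,\mathcal E_t .
\]
We prove $\mathcal E_t\le4$ by induction. If this holds for all $i<t$, then for those $i$ we have $\|d_i\|\le3/N$, $\|z_i-z_0\|\le3$ and $\|g_i\|\le4N$. Add \eqref{norm} with $(p,w,u)=(z_i,g_i,z_{i-1})$ for $i<t$ to \eqref{onestep} for step $t$. This yields
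\[
1\ge\psi(z_0)-\psi(z_t)\ge\mathcal E_t-N\cdot8\eta N\cdot\frac9{N^2}-\frac9{40}\mathcal E_t\ge\frac34\mathcal E_t-2,
\]
so $\mathcal E_t\le4$. The first two claims follow.

We also get $Q_N\le8N^2$, so \eqref{gram} gives $\Sigma_k^2\le8N^2k/\omega_k\le56N^3\tau^{3/4}$ for $k\in\cK$. Finally, $\Sigma_{l+l'}\le\Sigma_l+\Sigma_{l'}$. Expanding $l$ in binary and summing a geometric series proves the last claim.
\end{proof}

\noindent A \emph{$k$-window} is a nonempty set $I=\{j+1,\ldots,j+k\}\cap\{1,\ldots,N\}$ with $j\in\Z$ and $k\in\cK$. Windows with different $(j,k)$ are regarded as different. Each index lies in exactly $k$ of the $k$-windows, so
\[
\Av_k[X_I]:=\frac1{Nk}\sum_{k\text{-windows }I}|I|\,X_I
\]
is a weighted average. Let $\bar g_I$ and $\bar z_I$ be the means of $g_i$ and $z_i$ over $I$, and define
\[
\gamma_I(u):=\frac1{|I|}\sum_{i\in I}\big[\psi(z_i)+\ip{g_i}{u-z_i}\big],\qquad
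e_I:=\frac1{|I|}\sum_{i\in I}\ip{g_i}{z_i-\bar z_I}.
\]
The mean of $(\psi-\gamma_I)(z_i)$ over $i\in I$ equals $e_I$. We may therefore choose $x_I\in\{z_i:i\in I\}$ with
\begin{equation}\label{center}
(\psi-\gamma_I)(x_I)\le e_I .
\end{equation}

\begin{lemma}\label{lem:windows}
Under \eqref{stall}, in the above units, every $k\in\cK$ satisfies
\[
\Av_k[\|\bar g_I\|]\le C\tau^{-5/8},\qquad \Av_k[e_I]\le C\tau^{3/4}.
\]
\end{lemma}
\begin{proof}
There are fewer than $2N$ $k$-windows, so $\Av_k[\|\bar g_I\|]\le\sqrt{2N}\,\Sigma_k/(Nk)\le C\tau^{-5/8}$.

For the second bound, put $z_i=z_0$ for $i<0$ and $z_i=z_N$ for $i>N$. Then $d_i=0$ outside $\{1,\ldots,N\}$. Let $1\le l<k$. We have
\[
S(i+l-o,o)-S(i-o,o)=S(i,l)-S(i-o,l).
\]
By \eqref{vel}, the sequence $(W_{i+l}-W_i)_{1\le i\le N-l}$ therefore has $\ell_2$-norm at most $2\Sigma_l$. The sequence $(\delta_i)$ has $\ell_2$-norm at most $1/N$. For at most $2l$ integers $i$, exactly one of $i$ and $i+l$ lies in $\{1,\ldots,N\}$. Using Lemma \ref{lem:energy} and $1/N\le\tau\le1$, we obtain
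\[
\Big(\sum_{i\in\Z}\|d_{i+l}-d_i\|^2\Big)^{1/2}\le\frac{2\Sigma_l}{N^2}+\frac2N+\frac{3\sqrt{2l}}N\le CN^{-1/2}\tau^{3/8}.
\]
Since $g_{i+l}-g_i=S(i,l)-S(i-1,l)$, summation by parts gives
\[
V_l:=\sum_{i\in\Z}\ip{g_{i+l}-g_i}{z_{i+l}-z_i}=-\sum_{i\in\Z}\ip{S(i,l)}{d_{i+l+1}-d_{i+1}}\le CN\tau^{3/4}.
\]
Let $\hat z_j$ be the mean of $z_{j+1},\ldots,z_{j+k}$. Then
\begin{align*}
\sum_{j\in\Z}\sum_{i=j+1}^{j+k}\ip{g_i}{z_i-\hat z_j}
&=\frac1k\sum_{j\in\Z}\ \sum_{j<i<i'\le j+k}\ip{g_{i'}-g_i}{z_{i'}-z_i}\\
&=\sum_{l=1}^{k-1}\frac{k-l}kV_l\ \le\ CNk\tau^{3/4}.
\end{align*}
The left-hand side differs from $Nk\,\Av_k[e_I]$ only through the windows with $|I|<k$. There are fewer than $2k$ of these, and each has $\|\hat z_j-\bar z_I\|\le3\tau$. The difference is thus at most $3\tau\sqrt{2k}\,\Sigma_k\le CNk\tau^{7/8}$.
\end{proof}

\noindent We now show that a run with little progress must have started near the global minimum of $\psi$. Averaging \eqref{norm} over the iterates is not enough, since the error would involve the mean of $\|g_i\|$, which our estimates bound only by $4\sqrt N$. Instead we merge windows in pairs. After each merge we find a true subgradient close to the averaged one, and apply \eqref{norm} to it.

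\begin{lemma}\label{lem:key}
There are absolute constants $\eta_*\in(0,1/36]$ and $C_*\ge1$ such that, if \eqref{stall} holds with $\eta=\eta_*$, then in the original units
\[
\psi(u)\ge\psi(z_0)-C_*E+\frac1{8\Lambda}\|u-z_0\|^2\qquad\forall\,u\in\R^n .
\]
\end{lemma}
\begin{proof}
We use the normalized units. By induction on $k\in\cK$, we construct for each $k$-window $I$ numbers $a_I,s_I\ge0$ and a point $p_I$ with $\|p_I-x_I\|\le\tau^{2/3}$ such that, for all $u$,
\begin{equation}\label{H}
(\psi-\gamma_I)(u)\ge-a_I-s_I\|u-x_I\|+\Big(\frac12-b_I\Big)\|u-p_I\|^2,
\end{equation}
where $b_I:=\eta\,(5+\|\bar g_I\|+s_I)>0$. Note that $\|x_I-z_0\|\le3$ and $\|p_I-z_0\|\le4$. For $k=1$ and $I=\{i\}$, take $p_I=z_i$ and $a_I=s_I=0$. Then \eqref{H} follows from \eqref{norm}.

\emph{Merging.} Let $k\ge2$ and $r=\tau^{2/3}$. Halving the interval that defines $I$ splits $I$ into one or two $(k/2)$-windows $I'$. Let $\bar a,\bar s,\bar b$ be the means of $a_{I'},s_{I'},b_{I'}$ with weights $|I'|/|I|$. By Lemma \ref{lem:energy}, $\|x_{I'}-x_I\|\le3\tau$ and $\|p_{I'}-x_I\|\le4r$. Put $R(u)=\|u-x_I\|$. Averaging \eqref{H} over the windows $I'$ and dropping the terms $\frac12\|u-p_{I'}\|^2$ gives
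\begin{equation}\label{merge}
\psi-\gamma_I\ge-a_I-\bar sR-2\bar bR^2,\qquad\text{where }\ a_I:=\bar a+3\tau\bar s+32r^2\bar b .
\end{equation}
Evaluating at $x_I$ and using \eqref{center}, we get $a_I+e_I\ge0$. Define
\begin{equation}\label{slope}
s_I:=\bar s+\frac{a_I+e_I}{r}+3r\bar b,\qquad \Theta:=\psi-\gamma_I+s_IR .
\end{equation}
By \eqref{merge}, $\Theta\ge-a_I$ on the ball $\{R\le r\}$. On its boundary, $\Theta\ge e_I+r^2\bar b>\Theta(x_I)$. As $\Theta$ is lower semi-continuous, it attains its minimum over the ball at an interior point $p_I$. The optimality condition yields $\xi\in\partial R(p_I)$ with $w:=\bar g_I-s_I\xi\in\partial\psi(p_I)$. Here $\|w\|\le\|\bar g_I\|+s_I$ and $\ip{\xi}{u-p_I}\le R(u)-R(p_I)$. So \eqref{norm} gives
\[
(\psi-\gamma_I)(u)\ge\Theta(p_I)-s_IR(u)+\Big(\frac12-b_I\Big)\|u-p_I\|^2,
\]
which proves \eqref{H}.

\emph{Summing the errors.} Let $A_k$, $B_k$ and $Z_k$ be the averages $\Av_k$ of $a_I$, $b_I$ and $1+s_I$. Each $(k/2)$-window is a half of exactly two $k$-windows. Hence the averages $\Av_k$ of $\bar a$, $\bar b$ and $1+\bar s$ are $A_{k/2}$, $B_{k/2}$ and $Z_{k/2}$. By \eqref{slope}, $Z_k$ is nondecreasing in $k$. By Lemma \ref{lem:windows}, $B_k\le C\eta\tau^{-5/8}Z_k$. Then \eqref{merge} gives
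\[
A_k\le A_{k/2}+C\big(\tau+\tau^{4/3-5/8}\big)Z_{k/2}.
\]
Since $A_1=0$, a geometric sum yields $A_k\le C\tau^{17/24}Z_{k/2}$. From \eqref{slope} and Lemma \ref{lem:windows},
\[
Z_k\le Z_{k/2}\Big(1+C\tau^{17/24-2/3}+C\tau^{3/4-2/3}+C\tau^{2/3-5/8}\Big)\le Z_{k/2}\big(1+C\tau^{1/24}\big).
\]
Now $Z_1=1$ and $\sum_{k\in\cK}(k/N)^{1/24}\le C$. Therefore $Z_N\le C$, $A_N\le C$ and $B_N\le C\eta$.

\emph{Conclusion.} Let $t=\|u-z_0\|$. By \eqref{stall} and \eqref{center},
\[
\gamma_I(u)\ge\psi(z_0)-1-e_I-\|\bar g_I\|(t+3).
\]
Also $t^2/2-16\le\|u-p_I\|^2\le2t^2+32$. Insert these bounds into \eqref{H} and apply $\Av_N$. We obtain
\[
\psi(u)\ge\psi(z_0)-C_1(1+t)+\Big(\frac14-C_1\eta\Big)t^2,
\]
with an absolute constant $C_1\ge1$ that is independent of $\eta$. The claim follows with $\eta_*=\min\{1/36,1/(16C_1)\}$ and $C_*=C_1+4C_1^2$.
\end{proof}

\noindent It follows that a cycle which is not too long either makes progress or ends the stage.

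\begin{lemma}\label{lem:cycle}
Let $J\ge J_*:=\max\{128C_*,\,C_*\ln(16C_*)\}$. If a completed cycle satisfies $\lambda N^2\um(\rho)\le\eta_*$ and $\phi(x)-\phi(y)\le\lambda N^2\rho^2/J$, then $\|v\|\le\rho$.
\end{lemma}
\begin{proof}
Let $E_i=4^{-i}\Lambda_i\rho^2/J$, so that $E_{i+1}=E_i/16$. The conditions on $\nabla^2q$ and on $\um(\rho)$ in \eqref{stall} hold for every run of the cycle. We prove by induction on $i=0,\ldots,\nu$ that
\begin{align}
&\psi_i(u)\ge\psi_i(x_i)-C_*E_i+\|u-x_i\|^2/(8\Lambda_i)\quad\text{for all }u,\label{i1}\\
&\|\nabla q_i(z)\|\le\rho/2\quad\text{whenever }\psi_i(z)\le\psi_i(x_i),\label{i2}\\
&\psi_i(x_{i+1})-\inf\psi_i\le E_i/16.\label{i3}
\end{align}
The first run at level $i$ decreases $\psi_i$ by at most $E_i$. For $i=0$ this follows from \eqref{chain} and the hypothesis. For $i\ge1$ it follows from \eqref{i3} at level $i-1$, since $\psi_i\ge\psi_{i-1}$ with equality at $x_i$. Also, $\nabla q_i(x_i)=\nabla q_{i-1}(x_i)$ has norm at most $\rho/2$. So Lemma \ref{lem:key} gives \eqref{i1}.

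If $\psi_i(z)\le\psi_i(x_i)$, then \eqref{chain} gives $\psi_j(z)\le\psi_j(x_j)$ for all $j\le i$. By \eqref{i1},
\[
\|z-x_j\|/\Lambda_j\le\sqrt{8C_*E_j/\Lambda_j}\le2^{-j}\rho/4 .
\]
Summing over $j$ proves \eqref{i2}.

By \eqref{i1}, every run at level $i$ decreases $\psi_i$ by at most $C_*E_i\le\Lambda_i\rho^2$. In view of \eqref{i2}, Lemma \ref{lem:key} applies to that run with $E$ equal to its decrease, or with $E\downarrow0$ if the decrease is zero. Hence each run multiplies the gap $\psi_i-\inf\psi_i$ by at most $1-1/C_*$. After $J$ runs the gap is at most $e^{-J/C_*}C_*E_i\le E_i/16$, which is \eqref{i3}.

For the last step of the cycle, Lemma \ref{lem:basic}(b) and \eqref{i3} give $\lambda\|g\|^2/2\le E_\nu/16\le\lambda\rho^2/16$. With \eqref{i2}, we get $\|v\|\le\|g\|+\|\nabla q_\nu(y)\|\le\rho$.
\end{proof}

\noindent A \emph{period} is a maximal sequence of consecutive cycles with the same $\rho$ and $\lambda$, including a final abandoned cycle if there is one. Below, $C_J$ denotes a constant that depends only on $J$.

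\begin{lemma}\label{lem:period}
Let $J\ge J_*$. A period that starts at a point $x$ with $\phi(x)-\phi^*\le\Delta$ makes at most
\[
C_J\Big(1+\frac{\sqrt{\Delta/\lambda}}{\rho}+\frac{\sqrt{\um(\rho)/\lambda}\ \Delta}{\rho^2}\Big)
\]
calls of {\rm STEP}.
\end{lemma}
\begin{proof}
Take any finite initial part of the period. Split it into maximal groups of cycles in which $N$ takes the values $1,2,4,\ldots,N^{(t)}$. Group $t$ makes at most $4JN^{(t)}$ calls. If $N^{(t)}\ge2$, its second-to-last cycle decreases $\phi$ by more than $\lambda(N^{(t)})^2\rho^2/(4J)$. Since $\phi(x)$ never increases,
\[
\sum_{t:\,N^{(t)}\ge2}(N^{(t)})^2\le\frac{4J\Delta}{\lambda\rho^2}.
\]
In particular, the cost of the last group is covered by the first two terms of the claim.

Every other group ends with a completed cycle that has $\|v\|>\rho$ and fails the test in step 3. By Lemma \ref{lem:basic}(c), $N^{(t)}\ge2$. By Lemma \ref{lem:cycle}, $\lambda(N^{(t)})^2\um(\rho)>\eta_*$, so $N^{(t)}\le(N^{(t)})^2\sqrt{\lambda\um(\rho)/\eta_*}$. Summing over these groups gives the third term.
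\end{proof}

\noindent Summing over the periods gives the main result.

\begin{theorem}\label{thm:main}
Let $J\ge J_*$, and define
\[
\hat m:=\um(\hr),\qquad \hat\Delta:=\min\{\Delta_0,\ \hr D_0+\hat mD_0^2\},\qquad
\mathcal L:=\log\Big(2+\frac{L\Delta_0}{\hr^2}\Big)+\log(\lambda_0L),
\]
with $\hat\Delta=\Delta_0$ if $D_0=\infty$. Then MEM-FISTA outputs a $\hr$-approximate solution $(\hat y,\hat v)$ of Problem \eqref{P}, with $\phi(\hat y)-\phi^*\le\hat\Delta$, after at most
\begin{equation}\label{bound}
C_J\bigg(\frac{\sqrt{L\hat\Delta}}{\hr}+\frac{\sqrt{L\hat m}\ \hat\Delta}{\hr^2}+\mathcal L\bigg)
\end{equation}
calls of {\rm STEP}. If \eqref{power} holds and $D_0<\infty$, the number of calls is at most
\begin{equation}\label{bound2}
C_J\bigg(\sqrt{\frac{LD_0}{\hr}}+\frac{\sqrt L\,K^{3/2}D_0^2}{\hr^{\,(4-3\alpha)/2}}+\mathcal L\bigg).
\end{equation}
\end{theorem}
\begin{proof}
The stage with $\rho=2^j\hr$, if it occurs, starts from a pair $(x,v)$ with $v\in\partial\phi(x)$, $\|v\|\le2^{j+1}\hr$ and $\phi(x)\le\phi(y_0)$. Apply \eqref{curv} at $x$ with tolerance $\hr$, and let $u$ range over the initial sublevel set. This gives
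\[
\phi(x)-\phi^*\le\min\{\Delta_0,\ 2^{j+1}\hr D_0+2^j\hat mD_0^2\}\le2^{j+1}\hat\Delta .
\]
By \eqref{scale}, $\um(\rho)\le2^j\hat m$. By Lemma \ref{lem:period}, each period of this stage makes at most
\[
C_J\bigg(1+\frac{2^{-j/2}}{\sqrt\lambda}\Big(\frac{\sqrt{\hat\Delta}}{\hr}+\frac{\sqrt{\hat m}\,\hat\Delta}{\hr^2}\Big)\bigg)
\]
calls. Different periods have different pairs $(j,\lambda)$. The values of $1/\lambda$ form a geometric sequence bounded by $L$, so the sum of $2^{-j/2}/\sqrt\lambda$ over all periods is at most $C\sqrt L$.

It remains to count the periods. By Lemma \ref{lem:basic}(b), the initialization gives $\|v\|^2\le2L\Delta_0$. So the tolerances of the stages are distinct numbers $2^j\hr<\sqrt{2L\Delta_0}$. By Lemma \ref{lem:basic}(a), the number of periods and the cost of the initialization are then at most $C\mathcal L$. This proves \eqref{bound}. The bound on $\phi(\hat y)$ follows from $\phi(\hat y)\le\phi(y_0)$ and \eqref{curv} at $\hat y$.

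Under \eqref{power} we have $\hat m\le K\hr^\alpha$. The first two terms of \eqref{bound} then add up to at most $2\sqrt{LD_0/\hr}\,(1+KD_0\hr^{\alpha-1})^{3/2}$, which gives \eqref{bound2}.
\end{proof}

\noindent Since $\hat m\le\um$, the theorem gives $\cO(\hr^{-2})$ for every problem of \cite{Sim}, and $\cO(\hr^{-1/2})$ in place of $\cO(\hr^{-2/3})$ for the convex ones. When $D_0<\infty$, it also gives $\cO(\hr^{-1/2})$ for the problems of Proposition \ref{prop:hidden}, without access to $G$ or $H$. For these, the tolerance $\hr=\varepsilon/(D_0+KD_0^2)$ yields $\phi(\hat y)-\phi^*\le\varepsilon$ after $\cO\big((1+KD_0)^2D_0\sqrt{L/\varepsilon}+\mathcal L\big)$ calls.

\vspace{10pt}
\noindent If $\lambda_0\ge1/(10\oM)$, then $L=10\oM$, and the first two terms of \eqref{bound} cannot be improved. In the next theorem, a randomized first order algorithm knows $h$ and all the parameters, and adaptively queries $(f(u),\nabla f(u))$ at points $u\in\Omega$. Its output counts as a query. The proof is in the appendix.

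\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M,K,\Delta,D,\hr>0$ and $\alpha\in[0,1]$. Suppose that $m:=K\hr^\alpha\le M/4$, and put $\tilde\Delta:=\min\{\Delta,\hr D+mD^2\}$. For $n$ large enough and every randomized first order algorithm, there is an instance of Problem \eqref{P} such that:
\begin{itemize}
\item[(a)] $h$ is the indicator function of a ball $\Omega$ with center $y_0=0$ and diameter at most $D$, we have $\oM\le M$ and $\Delta_0\le\Delta$, and \eqref{power} holds;
\item[(b)] with probability at least $1/2$, each of the first
\[
\bigg\lfloor c\,\bigg(\frac{\sqrt{M\tilde\Delta}}{\hr}+\frac{\sqrt{Mm}\ \tilde\Delta}{\hr^2}\bigg)\bigg\rfloor
\]
query points $u$ satisfies $\mathrm{dist}(0,\partial\phi(u))>\hr$.
\end{itemize}
\end{theorem}

\section{Conclusion}

The lower curvature in the complexity of Problem \eqref{P} can be discounted by the size of the subgradient. On bounded domains, the two cases of \cite{Sim} thereby become the ends of a scale of optimal rates $\hr^{-(4-3\alpha)/2}$, all attained by one algorithm. Smooth hidden convexity lies at the fast end of this scale. The absolute constants in our proofs are large, and we make no claim about practical performance. For convex problems our bound involves $D_0$, whereas that of \cite{LOZ} involves the smaller initial distance to a solution. We do not know whether this distance can replace $D_0$ in \eqref{bound2}.

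\appendix
\section{Appendix}

\noindent{\bf Proof of Proposition \ref{prop:hidden}}: Let $u,y\in\dom h$, $v\in\partial\phi(y)$ and $t\in(0,1)$. Put $x_t=y+t(u-y)$ and $z_t=(1-t)G(y)+tG(u)$. Expanding $G$ at $x_t$ gives $\|z_t-G(x_t)\|\le\frac12L_Gt(1-t)\|u-y\|^2$. So there is $x_t'\in\dom h$ with $G(x_t')=z_t$ and $\|x_t'-x_t\|\le\frac12Kt\|u-y\|^2$. By the convexity of $H$ and of $h$,
\begin{align*}
t\,(\phi(u)-\phi(y))\ge\phi(x_t')-\phi(y)&\ge\ip{v}{x_t'-y}-\frac{\oM}2\|x_t'-y\|^2\\
&\ge t\ip{v}{u-y}-\frac{Kt}2\|v\|\|u-y\|^2-\cO(t^2).
\end{align*}
Divide by $t$ and let $t\downarrow0$. \qed

\vspace{10pt}
\noindent{\bf Proof of Theorem \ref{thm:lower}}: The coupling of the blocks follows \cite{LP}. We smooth it as in \cite{Nes}, restrict it to a ball, and flatten its lowest values so that \eqref{power} holds. The random rotation is that of \cite{CDHS,WS}.

\vspace{5pt}
\noindent\emph{The chain.} Fix a nondecreasing $C^2$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $T\ge1$ be an integer and let $N\ge2$ be even. For $x=(x_{ji})\in\R^{T\times N}$, put $\xi_{ji}=\sqrt N\,x_{ji}$ and
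\[
\zeta_0=1,\qquad \zeta_j=\frac1N\sum_{i=1}^N\chi(\xi_{ji}-1),\qquad \Phi_{ji}(x)=10\zeta_{j-1}-6-\frac iN-\xi_{ji}.
\]
For $p\in\R^{T\times N}$, write $\pi_j=\sum_ip_{ji}$ and $\pi_{T+1}=0$. Let $P=\{p\ge0:\sum_j\pi_j^2\le1\}$, and define
\[
F(x)=\max_{p\in P}\Big\{\ip{p}{\Phi(x)}-\frac{\|p\|^2}{4N}\Big\}+10\sum_{j=1}^T(1-\zeta_j).
\]
Then $F\ge0$ and $F(0)\le4+10T$. The maximizer $p=p(x)$ is the projection of $2N\Phi(x)$ onto $P$, and
\begin{equation}\label{dF}
\frac{\partial F}{\partial x_{ji}}=-\sqrt N\,p_{ji}-\frac{10}{\sqrt N}(1-\pi_{j+1})\chi'(\xi_{ji}-1)\le-\sqrt N\,p_{ji}.
\end{equation}
We need four properties.

\vspace{5pt}
\noindent(i) \emph{$F$ has lower curvature at most $C$, and $\nabla F$ is $CN^2$-Lipschitz.} For fixed $p\in P$, the expression defining $F$ has a diagonal Hessian with entries bounded by $C$ in absolute value. This gives the first claim. Since $\|\nabla\zeta_j\|\le C$, the Jacobian of $\Phi$ has norm at most $C\sqrt N$. Hence $p(\cdot)$ is $CN^{3/2}$-Lipschitz, and the second claim follows.

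\vspace{5pt}
\noindent(ii) \emph{If $F(x)>1$, then $\|\nabla F(x)\|\ge1$.} If $\sum_j\pi_j^2=1$, then \eqref{dF} gives $\|\nabla F\|^2\ge N\|p\|^2\ge1$. Otherwise $p$ is the positive part of $2N\Phi$, so all $\Phi_{ji}\le1$. In that case $\zeta_{j-1}=1$ forces $\xi_{ji}\ge2$ for all $i$, and thus $\zeta_j=1$. By induction all $\zeta_j$ equal $1$, and $F=\|p\|^2/(4N)\le1$.

\vspace{5pt}
\noindent(iii) Give $x_{ji}$ the label $(j-1)N/2+i$. For $k\ge1$, let $\mathcal Z_k$ be the open convex set on which $|\xi_{ji}|<1/(4N)$ for all coordinates with label at least $k$. Let $\Pi_k$ set the coordinates with label greater than $k$ to zero. \emph{Then $F=F\circ\Pi_k$ on $\mathcal Z_k$, and $F\ge5$ on $\mathcal Z_k$ for $k\le TN/2$.}

By \eqref{dF}, for the first claim it suffices to show that $p_{ji}=0$ on $\mathcal Z_k$ when the label of $x_{ji}$ exceeds $k$. If $i\ge2$, then $\Phi_{j,i-1}-\Phi_{ji}>1/(2N)$, so moving a little mass from $p_{ji}$ to $p_{j,i-1}$ would increase the maximand. If $i=1$, then $j\ge2$ and $\zeta_{j-1}\le1/2$, so $\Phi_{j1}<0$. The second claim holds because $\zeta_T\le1/2$ there.

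\vspace{5pt}
\noindent(iv) Regard $F$ as a function on $\R^n$, $n\ge TN$, that ignores the extra coordinates. \emph{If $\|x\|=8\sqrt T$ and $\beta\ge0$, then $\|\nabla F(x)\|\le3\|\nabla F(x)+\beta x\|$.} Obtain $x'$ from $x$ by setting the coordinates with $0\le\xi_{ji}\le4$ to zero. Then $\|x'\|\ge\|x\|/2$. The derivative \eqref{dF} is nonpositive, and it vanishes when $\xi_{ji}>4$. Hence $\ip{\nabla F(x)}{x'}\ge0$. Taking the inner product with $x'$ gives $\|\nabla F(x)+\beta x\|\ge\beta\|x\|/2$, and the triangle inequality completes the argument.

\vspace{5pt}
\noindent\emph{Flattening and scaling.} Let $\vartheta(t)=\int_0^t\chi(s-1)\,ds$ and $\hat F=\vartheta\circ F$. Write $\theta(x)=\vartheta'(F(x))\in[0,1]$. Where $\vartheta''(F)\ne0$ we have $F<2$, and then $\|\nabla F\|^2\le CN^2$ by (i) and $F\ge0$. Moreover, $\vartheta$ is convex and nondecreasing. So there is an absolute constant $C_0$ such that $\nabla\hat F$ is $C_0N^2$-Lipschitz and
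\[
\hat F(x')\ge\hat F(x)+\ip{\nabla\hat F(x)}{x'-x}-\frac{C_0\theta(x)}2\|x'-x\|^2 .
\]
For $r>0$ and an $n\times TN$ matrix $U$ with orthonormal columns, define
\[
f(u)=4\hr\,r\,\hat F(U^\top u/r),\qquad \Omega=\{u:\|u\|\le8r\sqrt T\},
\]
and let $h$ be the indicator function of $\Omega$. Then
\begin{equation}\label{data}
\oM\le4C_0\hr N^2/r,\qquad \Delta_0\le56\,\hr\,rT,\qquad \mathrm{diam}\,\Omega=16r\sqrt T .
\end{equation}
Let $y\in\Omega$, $v\in\partial\phi(y)$ and $\theta=\theta(U^\top y/r)$. By (ii) and (iv), $\|v\|\ge\frac43\hr\theta$. Thus $\theta\le\min\{1,\|v\|/\hr\}\le(\|v\|/\hr)^\alpha$, and \eqref{power} holds if $r=4C_0\hr/m$. Also, by (iii), $\theta=1$ and hence $\|v\|>\hr$ whenever $U^\top y/r\in\mathcal Z_k$ for some $k\le TN/2$.

\vspace{5pt}
\noindent\emph{Random rotation.} Fix the random seed of the algorithm and draw $U$ uniformly. Consider an auxiliary execution in which the $k$th query $u_k$ is answered with $\hat F\circ\Pi_k$ in place of $\hat F$. Then $u_k$ depends only on the columns of $U$ with label less than $k$. Given these, each other column is uniform on the unit sphere of a subspace of dimension at least $n-TN$. Its squared inner product with $u_k/r$ therefore has mean at most $64T/(n-TN)$.

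For large $n$, Markov's inequality and a union bound show that, with probability at least $1/2$, we have $U^\top u_k/r\in\mathcal Z_k$ for all $k\le TN/2$. On this event the auxiliary and true executions coincide for $TN/2$ queries, by (iii), and all these queries have residual greater than $\hr$. Averaging over the seed gives a fixed $U$ for which this happens with probability at least $1/2$.

\vspace{5pt}
\noindent\emph{Choice of parameters.} Let $c_1\in(0,1/2)$ be a small absolute constant. Suppose first that $c_1m\tilde\Delta\ge\hr^2$. Then $mD>\hr$, so $\tilde\Delta\le\min\{\Delta,2mD^2\}$. Take
\[
r=4C_0\hr/m,\qquad T=\lfloor c_1m\tilde\Delta/\hr^2\rfloor,\qquad N=2\big\lfloor\tfrac12\sqrt{M/m}\big\rfloor .
\]
For $c_1$ small enough, \eqref{data} gives (a). Moreover, $TN/2$ is at least an absolute multiple of $\sqrt{Mm}\,\tilde\Delta/\hr^2$, which is the larger of the two terms in (b).

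Now suppose that $c_1m\tilde\Delta<\hr^2$. The second term in (b) is then at most $c_1^{-1/2}$ times the first. Treating $mD\le\hr$ and $mD>\hr$ separately gives $c_1\tilde\Delta\le\hr D$. Take $T=1$, and let $\hat F$ be only the maximum term in the definition of $F$. This function is convex because $\Phi$ is now affine, so \eqref{power} holds. The arguments for \eqref{data}, for (iv) and for the first claim of (iii) are unchanged. On $\mathcal Z_k$ with $k\le N/2$ we have $\Phi_{1N}>1$, so $\|\nabla\hat F\|\ge1$ as in (ii). Take
\[
r=\frac{c_1\tilde\Delta}{56\hr},\qquad N=2\Big\lfloor\tfrac12\sqrt{Mr/(4C_0\hr)}\Big\rfloor .
\]
If $N\ge2$, then (a) holds, and the rotation argument gives (b), since $N/2$ is at least an absolute multiple of $\sqrt{M\tilde\Delta}/\hr$. If $N=0$, then (b) is vacuous for small $c$, and $f=0$ satisfies (a). \qed

\end{document}
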